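\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\sh}{\mathcal{SH}}
\newcommand{\Ap}{A_\Gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mar}{margin}
\DeclareMathOperator{\egap}{eigengap}
\DeclareMathOperator{\kr}{kruskal}

\title{Matching Recovery and Failure Thresholds for Finding Planted Subgraphs with the Schur-Horn Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur-Horn relaxation of Candogan and Chandrasekaran is a semidefinite program that locates a given $k$-vertex graph planted in an $n$-vertex random graph of density $p$. Its known guarantee limits $p$ by the Kruskal rank of an eigenspace of the planted graph, and limits $n$ by an eigengap and a combinatorial width. For large incoherent eigenspaces we prove a guarantee that involves neither the Kruskal rank nor the width, and that replaces the eigengap by an optimized \emph{margin}. We also prove converses, which match this guarantee for $1$-walk-regular graphs. In particular, for a primitive strongly regular graph of degree $d$ and an eigenvalue $\lambda$ of multiplicity $m=\Omega(k)$, the relaxation has two thresholds: a sharp one at $p=m/k$, and one at $np\asymp(d/\lambda)^2$. When $\lambda$ is the least eigenvalue and $(d/\lambda)^2\gg k$, we determine the constant in the second threshold at $p=1/2$.
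\end{abstract}

\section{Introduction}

Searching a large network for a prescribed pattern is a basic task in data analysis. Since it is NP-hard, algorithms for it are usually assessed on random instances. Let $\Gamma$ be a graph on $k$ vertices with average degree $d>0$. We observe a graph $G$ on $n>k$ vertices in which some $k$ vertices induce $\Gamma$, while every other pair is an edge independently with probability $p$. The goal is to find the planted copy. In the analysis we let it occupy the first $k$ vertices, and we write $H$ for the graph induced on the other $N=n-k$ vertices.

For cliques, spectral and semidefinite methods succeed when $k\gtrsim\sqrt n$ \cite{AKS,FK,AV}. Candogan and Chandrasekaran \cite{CC} extended the semidefinite approach to general $\Gamma$. Given $\gamma\in\R$, let $B$ be the matrix $\Ap-\gamma I$ padded with zeros to size $n\times n$, and let $\sh(B)$ be the convex hull of the orthogonal conjugates of $B$. Their \emph{Schur-Horn relaxation} is
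\begin{equation}\tag{$P$}\label{P}
\max\ \langle A,A_G\rangle\quad\text{s.t.}\quad A\in\sh(B),\qquad A_{ij}=0\ \text{ for distinct nonadjacent } i,j.
\end{equation}
It \emph{succeeds} if $B$ is its only optimal solution, and otherwise it \emph{fails}. Suppose that $\gamma=\lambda$ is an eigenvalue of $\Ap$ with eigenspace $\eig$. The main theorem of \cite{CC} bounds the probability of success under the conditions
\begin{equation}\label{old}
p<\frac{\kr(\eig)}{k},\qquad N<\min\Big\{\frac{\egap^2}{4\omega},\ \frac{1-p}{36p}\,(\egap-2|\lambda|)^2\Big\}.
\end{equation}
Here $\kr(\eig)+1$ is the smallest support size of a nonzero vector in $\eig^\perp$, $\egap$ is the distance from $\lambda$ to the other eigenvalues, and $\omega$ is an invariant of $\eig$ called the combinatorial width.

The set $\sh(B)$ has since been used for inverse eigenvalue problems \cite{CSC}. The statistical and computational limits of detecting and recovering general planted graphs are studied in \cite{H22,H26}, and necessary conditions for a semidefinite program that finds a dense community appear in \cite{HWX}. As far as we know, \eqref{old} remains the best guarantee for \eqref{P} beyond cliques, and no general converse has been given.

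\subsection{Our Contributions}

Let $P$ be the orthogonal projection onto $\eig$, and define
\[
\rho(\eig)=\min_i P_{ii},\qquad \mu(\eig)=\max_{i\ne j}\frac{|P_{ij}|}{\sqrt{P_{ii}P_{jj}}},\qquad \Delta(\Gamma,\gamma)=\frac{kd}{\|\Ap-\gamma I\|_*},
\]
where $\|\cdot\|_*$ is the nuclear norm. Suppose that the coherence $\mu(\eig)$ is at most $(\log n)^{-3/2-\eps}$. Our main result, Theorem~\ref{main}, shows that \eqref{P} succeeds with high probability if
\begin{equation}\label{new}
p\le\rho(\eig)-\eps\qquad\text{and}\qquad \sqrt{np}+\log^2n\le c\,\mar(\Gamma,\lambda).
\end{equation}
No symmetry of $\Gamma$ is assumed. The margin is the value of a semidefinite program that depends only on $\Gamma$ and $\lambda$, and it is at least $\egap-|\lambda|$.

A graph is \emph{$1$-walk-regular} if each power of its adjacency matrix is constant on the diagonal and constant on the edges. This class contains the distance-regular graphs and the graphs that are both vertex- and edge-transitive. For its members $\rho(\eig)=\dim(\eig)/k$, and we show that the margin lies between $\rho(\eig)\Delta/2$ and $\Delta$. Theorem~\ref{converse} shows that the relaxation fails for these graphs if $p\ge\dim(\eig)/k+\eps$, and for arbitrary graphs if $np$ is a large multiple of $\Delta^2$ (under mild side conditions). On this class, therefore, the first condition in \eqref{new} is sharp and the second has the right order. For the least eigenvalue, Theorem~\ref{sharp} locates the second threshold within a factor $1\pm\eps$ in terms of the Lov\'asz number of the noise.

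These results address two questions from \cite[Section 5]{CC}. The first asks for a better choice of the leading block of the dual certificate, and the margin supplies one. The second asks whether a sparse graph can be recovered from denser noise, and proposes looking for regular graphs with $d<\kr(\eig)$. There are no such graphs, because $(\Ap-\lambda I)e_i$ is a nonzero vector in $\eig^\perp$ with at most $d+1$ nonzero entries. Such recovery is nevertheless possible. Triangular graphs have degree $O(\sqrt k)$, and our results show that they are recovered at a constant noise density when $n=5k$.

\paragraph{Specialization to strongly regular graphs} For primitive strongly regular graphs the coherence condition holds automatically and $\Delta\asymp d/|\lambda|$; see Corollary~\ref{srg}. The gain over \eqref{old} can be polynomial in both $n$ and $p$. For the Kneser graph of pairs, \eqref{old} requires $p\lesssim k^{-1/2}$ and $Np\lesssim k$. We allow every fixed $p<1$ and show that the threshold is $np\asymp k^2$. Table~\ref{tab} gives further examples.

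\paragraph{Scope} Our constants are not explicit, and we need $\rho(\eig)\ge\eps$ and small coherence. Thus \eqref{old} retains its value for small graphs and for small or coherent eigenspaces. Our converses concern the program \eqref{P}, and they do not rule out other algorithms.

\subsection{Paper Outline}

Section~\ref{sec:dual} is deterministic: it gives conditions for optimality and introduces the margin. Section~\ref{sec:random} constructs the random part of the certificate, proves the three theorems, and specializes them. Section~\ref{sec:disc} lists open questions.

\paragraph{Notation} We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1'$. The restriction of $M$ to an invariant subspace $\mathcal V$ is $M|_{\mathcal V}$, and $M_{SS}$ is a principal submatrix. The sums of the eigenspaces of $\Ap$ with eigenvalues above and below $\gamma$ are $\eig_+$ and $\eig_-$. The traces of $|\Ap-\gamma I|$ on these subspaces are $\nu_+$ and $\nu_-$, so that $\Delta=kd/(\nu_++\nu_-)$. An \emph{$s$-random set} contains each of $1,\dots,k$ independently with probability $s$. Throughout, $\eps\in(0,1/2]$ is fixed. The positive constants $c,C,n_0$, and those hidden in $O(\cdot)$, depend only on $\eps$ and may change between occurrences.

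\section{Dual Certificates for the Schur-Horn Relaxation}\label{sec:dual}

We first derive necessary conditions and sufficient conditions for $B$ to be optimal. We then isolate the part of a certificate that depends only on $\Gamma$.

\subsection{Conditions for Optimality}

\begin{definition}
A \emph{completion} of a graph is a symmetric matrix that equals $0$ on the diagonal and $1$ on the edges. Let $\mathcal V_1,\mathcal V_2,\dots$ be the eigenspaces of a symmetric matrix $B$, in order of decreasing eigenvalue. Following \cite{CC}, a symmetric matrix $M$ is \emph{comonotone} with $B$ if $MB=BM$ and $\lambda_{\min}(M|_{\mathcal V_i})\ge\lambda_{\max}(M|_{\mathcal V_{i+1}})$ for all $i$. It is \emph{strictly comonotone} with $B$ if all these inequalities are strict.
\end{definition}

We use two facts from \cite[Section 2.1]{CC}. First, the normal cone of $\sh(B)$ at $B$ is the set of matrices comonotone with $B$. Second, \eqref{P} succeeds if some completion of $G$ is strictly comonotone with $B$. We partition a completion of $G$ as
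\begin{equation}\label{block}
M=\begin{pmatrix}W&X\\X'&Y\end{pmatrix},
\end{equation}
where $W$ is a completion of $\Gamma$ and $Y$ is a completion of $H$.

\begin{lemma}\label{nec}
Let $\gamma\in\R$, and suppose that $B$ is optimal for \eqref{P}. Then:
\begin{enumerate}
\item[(i)] for each vertex $v$ of $H$, some vector in $\ker(\Ap-\gamma I)$ equals $1$ on all neighbors of $v$ in $\Gamma$;
\item[(ii)] some completion $Y$ of $H$ satisfies $\nu_+\lambda_{\max}(Y)-\nu_-\lambda_{\min}(Y)\le kd$.
\end{enumerate}
\end{lemma}

\begin{proof}
Average a relative interior point of $\sh(B)$ over conjugation by signed permutation matrices. The result is $(\tr(B)/n)I$, which is therefore a relative interior point, and it satisfies the linear constraints of \eqref{P}. Hence the normal cone of the feasible set at $B$ is the sum of the normal cones of the two constraint sets \cite[Corollary 23.8.1]{Rock}. So $A_G$ is the sum of a matrix $M$ comonotone with $B$ and a matrix supported on the non-edges of $G$. This $M$ is a completion of $G$, and we partition it as in \eqref{block}.

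The relation $MB=BM$ gives $(\Ap-\gamma I)X=0$, which proves (i). Since $\ker B$ contains $\{0\}\oplus\R^N$, comonotonicity gives $W|_{\eig_+}\succeq\lambda_{\max}(Y)I$ and $W|_{\eig_-}\preceq\lambda_{\min}(Y)I$. Substituting these bounds into the identity
\begin{equation}\label{budget}
\langle W,\Ap-\gamma I\rangle=kd,
\end{equation}
which holds for every completion of $\Gamma$, proves (ii).
\end{proof}

By (i), $\gamma$ must be an eigenvalue as soon as one edge joins $\Gamma$ to $H$. Unless stated otherwise, we now take $\gamma=\lambda$ with eigenspace $\eig$. The next lemma is a variant of the criterion in \cite[Section 3.1]{CC}.

\begin{lemma}\label{suf}
Let $M$ be a completion of $G$ such that $W$ is comonotone with $\Ap$ and the columns of $X$ lie in $\eig$. Then $\eig\oplus\R^N$ is invariant under $M$. If the spectrum of $M$ on this subspace lies strictly below that of $W|_{\eig_+}$ and strictly above that of $W|_{\eig_-}$, then \eqref{P} succeeds.
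\end{lemma}

\begin{proof}
The matrix $M$ commutes with $B$, and $\ker B=\eig\oplus\R^N$. Replace $W$ by $(1-t)W+t\Ap$ for a small $t>0$. This is a completion of $\Gamma$ that is strictly comonotone with $\Ap$, and the two strict separations persist. The modified $M$ is thus strictly comonotone with $B$.
\end{proof}

\subsection{The Margin of an Eigenspace}

The certificate in \cite{CC} has $W=\Ap$. We optimize over $W$ instead.

\begin{definition}
The \emph{margin} $\mar(\Gamma,\lambda)$ is the supremum of the numbers $g$ for which there are a completion $W$ of $\Gamma$ comonotone with $\Ap$ and numbers $\ell\le0\le u$ with
\[
\ell I\preceq W|_\eig\preceq uI,\qquad W|_{\eig_+}\succeq(u+g)I,\qquad W|_{\eig_-}\preceq(\ell-g)I.
\]
\end{definition}

\begin{proposition}\label{margin}
Every graph satisfies $\egap-|\lambda|\le\mar(\Gamma,\lambda)\le\Delta(\Gamma,\lambda)$. If $\Gamma$ is $1$-walk-regular, then $\rho(\eig)=\dim(\eig)/k$ and $\mar(\Gamma,\lambda)\ge\rho(\eig)\Delta(\Gamma,\lambda)/2$.
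\end{proposition}

\begin{proof}
For the first lower bound take $W=\Ap$, $\ell=\min(\lambda,0)$ and $u=\max(\lambda,0)$. For the upper bound, \eqref{budget} gives $kd\ge(u+g)\nu_++(g-\ell)\nu_-\ge g\nu$, where $\nu=\nu_++\nu_-$.

Now let $\Gamma$ be $1$-walk-regular, and let $P_\pm$ project onto $\eig_\pm$. The matrices $P,P_+,P_-$ are polynomials in $\Ap$, so they are constant on the diagonal and on the edges. In particular $\rho=\rho(\eig)=\dim(\eig)/k$. Put $f=(\dim\eig_+-\dim\eig_-)/k$, so that $|f|\le1-\rho$. The matrix $W_0=P_+-P_--fI$ has zero diagonal and a constant value $w$ on the edges, and
\[
kd\,w=\langle W_0,\Ap-\lambda I\rangle=\nu+f\lambda k.
\]
Since $|\lambda|k=|\tr(\Ap-\lambda I)|\le\nu$, we get $0<w\le2/\Delta$. Thus $W=W_0/w$ is a completion of $\Gamma$. It acts on $\eig_+$, $\eig$ and $\eig_-$ as the scalars $(1-f)/w$, $-f/w$ and $(-1-f)/w$. Take $[\ell,u]$ to be the interval with endpoints $0$ and $-f/w$. Then $g=(1-|f|)/w\ge\rho\Delta/2$ is admissible.
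\end{proof}

If $\lambda$ is the least eigenvalue of a $1$-walk-regular graph, then $\nu=-\lambda k$ and $f=1-\rho$. The construction becomes
\begin{equation}\label{hoffman}
W=\Delta I-(\Delta/\rho)P,\qquad \Delta=d/|\lambda|.
\end{equation}
In this case $1+\Delta$ is Hoffman's bound on the chromatic number, and $W$ corresponds to the known optimal vector coloring of $\Gamma$ \cite{Lov,GRRSV}.

\section{Thresholds in the Erd\H{o}s-R\'enyi Model}\label{sec:random}

Each column of $X$ must lie in $\eig$ and take prescribed values on a $p$-random set. The Kruskal rank guarantees that this is possible for all sets of a given size, whereas only typical sets matter. Section~\ref{sec:minors} treats typical sets, and Section~\ref{sec:cross} builds $X$. The theorems follow in Section~\ref{sec:main}.

\subsection{Random Minors of Incoherent Projections}\label{sec:minors}

We need the following auxiliary estimate.

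\begin{proposition}\label{minor}
Let $n\ge\max(k,n_0)$, and let $P$ be an orthogonal projection on $\R^k$ with $|P_{ij}|\le(\log n)^{-3/2-\eps}$ for $i\ne j$. Let $S$ be $s$-random, where $0\le s\le\min_iP_{ii}-\eps$. Then $P_{SS}\succeq cI$ with probability at least $1-n^{-3}$.
\end{proposition}

This is what the limiting spectral distribution of such minors predicts \cite{HZG,Kun}. A limit law does not exclude a few small eigenvalues, so we include a proof. For small $s$ the statement follows from the random paving theorem of Bourgain and Tzafriri, which we use in the following form.

\begin{lemma}[\cite{BT,Tropp}]\label{paving}
For all $\beta,\eta\in(0,1)$ there is $h>0$ such that the following holds for large $n$. Let $Z$ be a $k\times k$ matrix with $k\le n$, $\|Z\|\le1$ and $|Z_{ij}|\le(\log n)^{-1-\beta}$. If $U$ is $h$-random, then $\|Z_{UU}\|\le\eta$ with probability at least $1-n^{-4}$.
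\end{lemma}

Theorem 5 of \cite{Tropp} states, for $n\times n$ matrices of norm one with this entry bound, that the $L^{2\lceil\log n\rceil}$ norm of $\|Z_{UU}\|$ is below any given tolerance for a suitable $h$. To get the lemma, apply it to $Z\oplus J_{2n-k}/(2n-k)$ with exponent $\beta/2$ and tolerance $e^{-2}\eta$, and use Markov's inequality.

To reach larger $s$, we eliminate coordinates one at a time and show that the remaining projection stays incoherent. Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean one, and set $Q(0)=P$. Index $i$ is \emph{selected} when $\int_0^tQ_{ii}$ reaches $\xi_i$, and at that time we update
\begin{equation}\label{update}
Q\ \longleftarrow\ Q-\frac{Qe_ie_i'Q}{Q_{ii}}.
\end{equation}
Thus $i$ is selected at rate $Q_{ii}$, and $Q(t)$ projects onto the vectors in the range of $P$ that vanish at all selected indices. This is a continuous-time form of the sampling algorithm for determinantal processes \cite{HKPV}, also known as randomly pivoted Cholesky factorization \cite{CETW}. We analyze it by the differential equation method \cite{Wor}. Put
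\[
\delta=(\log n)^{-1-2\eps/3},\qquad T=\log(2/\eps),\qquad\kappa=\eps^2/4,\qquad \phi_j(t)=\frac{P_{jj}}{P_{jj}+(1-P_{jj})e^t}.
\]
Then $|P_{ij}|\le\delta^{3/2}$ for $i\neq j$. Also $\dot\phi_j=-\phi_j(1-\phi_j)$, and $\phi_j\ge\eps e^{-T}=2\kappa$ on $[0,T]$.

\begin{lemma}\label{process}
Under the hypotheses of Proposition~\ref{minor}, the following holds with probability at least $1-n^{-4}$. For all $t\le T$, all indices $j$ not selected by time $t$, and all $l\ne j$,
\[
|Q_{jj}(t)-\phi_j(t)|\le e^T\delta,\qquad Q_{jj}(t)\ge\kappa,\qquad|Q_{jl}(t)|\le\delta.
\]
\end{lemma}

\begin{proof}
Let $F_j=\sum_{l\ne j}Q_{jl}^4$, so that $F_j(0)\le\delta^3$, and let $\Lambda=3e^{15T/\kappa}$. Let $\tau$ be the first time at which one of the bounds
\begin{equation}\label{boot}
Q_{jj}\ge\kappa,\qquad|Q_{jl}|\le\delta\quad(l\ne j),\qquad F_j\le\Lambda\delta^3
\end{equation}
fails for an unselected $j$. Rows of selected indices vanish, so all sums below run over unselected indices. We take $n_0$ so large that $\delta$ is small in terms of $\eps$, and in particular $\delta\le\kappa$.

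We follow each of $Q_{jj}$, $Q_{jl}$ and $F_j$ up to time $\min(\tau,T)$ inclusive, or until one of its own indices is selected. The increments caused by the other indices sum to the integral of a drift plus a martingale. Both are computed from the state just before each jump, where \eqref{boot} holds. We use Freedman's inequality in continuous time \cite[Lemma 2.1]{vdG}: a martingale started at $0$, with jumps bounded by $b$ and predictable quadratic variation at most $v$, reaches absolute value $x$ with probability at most
\begin{equation}\label{freedman}
2\exp\big(-x^2/(2v+2bx)\big).
\end{equation}

\emph{Diagonal entries.} Since $Q^2=Q$, the drift of $Q_{jj}$ is $-\sum_{i\ne j}Q_{ji}^2=-Q_{jj}(1-Q_{jj})$. The jumps are at most $\delta^2/\kappa$, and the quadratic variation grows at rate $\sum_{i\ne j}Q_{ji}^4/Q_{ii}\le\Lambda\delta^3/\kappa$. By \eqref{freedman}, the martingale stays within $\pm\delta$ except with probability $2e^{-c/\delta}$. The map $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$, so Gronwall's inequality gives $|Q_{jj}-\phi_j|\le e^T\delta$. In particular $Q_{jj}>\kappa$.

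\emph{Off-diagonal entries.} The drift of $Q_{jl}$ is
\begin{equation}\label{drift}
-\sum_{i\notin\{j,l\}}Q_{ji}Q_{il}=-Q_{jl}(1-Q_{jj}-Q_{ll}),
\end{equation}
which is at most $|Q_{jl}|$ in absolute value. The jumps are at most $\delta^2/\kappa$. By Cauchy-Schwarz, the quadratic variation grows at rate at most $\sqrt{F_jF_l}/\kappa\le\Lambda\delta^3/\kappa$. So the martingale stays within $\pm e^{-T}\delta/4$ except with probability $2e^{-c/\delta}$. Gronwall's inequality then gives $|Q_{jl}|\le e^T\delta^{3/2}+\delta/4<\delta$.

\emph{Fourth powers.} We use the inequality $(x-y)^4\le x^4-4x^3y+8x^2y^2+3y^4$, together with $|Q_{il}|\le Q_{ii}$ for $l\ne i$. They show that selecting $i\ne j$ increases $F_j$ by at most $L_i+R_i$, where
\[
L_i=-\frac{4Q_{ji}z_i}{Q_{ii}},\qquad z_i=\sum_{l\notin\{i,j\}}Q_{il}Q_{jl}^3,\qquad R_i=\frac{Q_{ji}^2}{Q_{ii}^2}\sum_{l\notin\{i,j\}}Q_{il}^2\,(8Q_{jl}^2+3Q_{ji}^2).
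\]
We decompose the sum of these upper bounds. By \eqref{drift}, $\sum_{i\ne j}Q_{ii}L_i\le4F_j$. The symmetric nonnegative matrix $Q\circ Q$ has row sums at most one, hence norm at most one, and so $\sum_{i\ne j}Q_{ii}R_i\le11F_j/\kappa$. The drift is therefore at most $15F_j/\kappa$.

For the martingale part, H\"older's inequality and the bound $\|Q-\diag(Q)\|\le1$ give
\[
|z_i|\le F_i^{1/4}F_j^{3/4}\le\Lambda\delta^3,\qquad\sum_{i\ne j}z_i^2\le\sum_{l\ne j}Q_{jl}^6\le\Lambda\delta^5 .
\]
Moreover $0\le R_i\le11\delta^2Q_{ji}^2/\kappa^2$. It follows that $|L_i+R_i|=O(\delta^4)$ and $\sum_{i\ne j}Q_{ii}(L_i+R_i)^2=O(\delta^7)$. By \eqref{freedman}, the martingale stays below $\delta^3$ except with probability $2e^{-c/\delta}$. In that case $F_j(t)\le2\delta^3+(15/\kappa)\int_0^tF_j$, and so $F_j\le2e^{15T/\kappa}\delta^3<\Lambda\delta^3$.

The exceptional events have total probability at most $6k^2e^{-c/\delta}\le n^{-4}$. Outside them, \eqref{boot} holds at time $\min(\tau,T)$. Hence $\tau>T$, and the stated bounds hold on $[0,T]$.
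\end{proof}

\begin{proof}[Proof of Proposition~\ref{minor}]
Realize $S$ as $\{j:\xi_j\le-\log(1-s)\}$. On the event of Lemma~\ref{process}, an index $j$ that is unselected at time $T$ satisfies
\[
\xi_j>\int_0^TQ_{jj}\ge-\log\big(1-P_{jj}(1-\eps/2)\big)-Te^T\delta\ge-\log(1-s),
\]
because $P_{jj}(1-\eps/2)\ge s+\eps/2$. Thus all of $S$ is selected by time $T$.

Take $h$ from Lemma~\ref{paving} with $\beta=2\eps/3$ and $\eta=\kappa/2$. Choose $0=t_0<\dots<t_r=T$ with $r=\lceil T/h\rceil$ and steps at most $h$. Let $S_a$ be the set selected during $(t_{a-1},t_a]$, and let $Q_a=Q(t_{a-1})$. The selection rates are at most one and the $\xi_i$ are memoryless. So, given the history up to $t_{a-1}$, the set $S_a$ can be coupled to lie inside an $h$-random set. Whenever $Q_a$ obeys the bounds of Lemma~\ref{process}, Lemma~\ref{paving} applies to $Q_a-\diag(Q_a)$. Consequently, with probability at least $1-(r+1)n^{-4}\ge1-n^{-3}$,
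\[
S\subseteq S_1\cup\dots\cup S_r\qquad\text{and}\qquad(Q_a)_{S_aS_a}\succeq(\kappa/2)I\quad\text{for all }a.
\]
Let $x=x_1+\dots+x_r$ with $x_a$ supported on $S_a$. Since $Q_a\preceq P$, and $Q_ax_b=0$ for $b<a$,
\[
\|Px\|\ge\|Q_ax\|\ge\sqrt{\kappa/2}\,\|x_a\|-\sum_{b>a}\|x_b\|.
\]
Downward induction on $a$ gives $\|x_a\|\le C\|Px\|$ for all $a$. Hence $x'Px\ge c\|x\|^2$.
\end{proof}

\subsection{The Off-Diagonal Block of the Certificate}\label{sec:cross}

In \cite{CC}, each column of $X$ is the shortest vector in $\eig$ that equals $1$ on a neighborhood. Its second moment is the combinatorial width, which is bounded there using symmetry. We instead enlarge the neighborhood at random and prescribe a negative value on the added coordinates. Each column is then a bounded linear image of independent centered variables, so no symmetry is needed. We rely on two known bounds.

\begin{lemma}[{\cite{BvH}}]\label{entries}
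Let $Z$ be a symmetric matrix of order at most $n$ with zero diagonal. Suppose that its entries above the diagonal are independent, centered and bounded by $b$, and that $\sum_j\mathbb EZ_{ij}^2\le\sigma^2$ for all $i$. Then $\|Z\|\le C(\sigma+b\sqrt{\log n})$ with probability at least $1-n^{-3}$, where $C$ is absolute.
\end{lemma}

\begin{lemma}[{\cite[Section 2.2.1]{BrvH}}]\label{univ}
Let $Z$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $b$, and let $\tilde Z$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb EZ^2\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E(x'Zy)^2$. For an absolute constant $C$ and every $t\ge0$, with probability at least $1-ne^{-t}$,
\[
\|Z\|\le\mathbb E\|\tilde Z\|+C\big(\sigma_*t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big).
\]
\end{lemma}

\begin{proposition}\label{cross}
Let $n\ge n_0$, $p\le\rho(\eig)-\eps$ and $\mu(\eig)\le(\log n)^{-3/2-\eps}$. There is a random $k\times N$ matrix $X$, independent of $H$, that has the following properties with probability at least $1-2n^{-2}$:
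\begin{enumerate}
\item[(i)] its columns $x_v$ lie in $\eig$, and $X_{iv}=1$ whenever $i\in\Gamma$ is adjacent to $v\in H$;
\item[(ii)] $\|X\|\le C(\sqrt{np}+\log^2n)$;
\item[(iii)] $\|x_v\|^2\le D$ for all $v$, and $|x_u'x_v|\le C\sqrt{D\log n}$ for all $u\ne v$, where $D=C(kp+\log n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $s=\rho(\eig)-\eps/2$ and $\pi=p/s$, so that $\pi\le\min(1-\eps/2,\,2p/\eps)$. For each vertex $v$ of $H$, independently, draw an $s$-random set $S_v$. Then draw $\chi_v\in\R^{S_v}$ with independent entries, each equal to $1$ with probability $\pi$ and to $-\pi/(1-\pi)$ otherwise. These entries are centered and bounded by $C$, and their variance is at most $Cp$. The set on which $\chi_v=1$ is $p$-random, so we may take it to be the neighborhood of $v$ in $\Gamma$.

We have $|P_{ij}|\le\mu(\eig)$ for $i\ne j$. By Proposition~\ref{minor} with $\eps/2$ in place of $\eps$, all the minors $P_{S_vS_v}$ are at least $cI$ with probability at least $1-n^{-2}$. Condition on such sets $S_v$. Let $P_v$ consist of the columns of $P$ indexed by $S_v$, and set
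\[
O_v=P_v(P_{S_vS_v})^{-1},\qquad x_v=O_v\chi_v.
\]
Then $x_v$ lies in $\eig$ and agrees with $\chi_v$ on $S_v$, which gives (i). Also $O_v'O_v=(P_{S_vS_v})^{-1}$, so $\|O_v\|\le C$.

The matrix $X=\sum_{v,i}(\chi_v)_i\,O_ve_ie_v'$ is a sum of independent centered terms of norm at most $C$. Its columns are independent, with covariance at most $CpI$. Apply Lemma~\ref{univ} to $Z=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$, for which $\sigma^2\le Cnp$ and $\sigma_*\le C$. Adding an independent centered Gaussian matrix to the Gaussian model of $X$ makes its entries independent with variance $Cp$. By Jensen's inequality, $\mathbb E\|\tilde Z\|\le C\sqrt p\,(\sqrt k+\sqrt N)$. Taking $t=4\log n$ gives (ii), since $(np)^{1/3}(\log n)^{2/3}\le\sqrt{np}+\log^2n$.

Next, $\|\chi_v\|^2$ is at most the number of neighbors of $v$ in $\Gamma$ plus $Ckp^2$. The first part of (iii) therefore follows from the Chernoff bound. For the second part, condition on $x_u$ and apply Hoeffding's inequality to $x_u'x_v=(O_v'x_u)'\chi_v$. For large $C$, the failures of (ii) and (iii) have total probability at most $n^{-2}$.
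\end{proof}

\subsection{Main Results}\label{sec:main}

Let $\Xi$ be the completion of $H$ that equals $-p/(1-p)$ on the non-edges, as in \cite{AV,CC}. Its entries above the diagonal are independent and centered. If $p\le1-\eps$, they are bounded by $1/\eps$ and have variance at most $p/\eps$.

\begin{theorem}\label{main}
For every $\eps\in(0,1/2]$ there are $c>0$ and $n_0$ with the following property. Let $\Gamma$ be any graph with at least one edge, let $\lambda$ be an eigenvalue of $\Ap$ with eigenspace $\eig$, and let $n\ge n_0$. Suppose that:
\begin{enumerate}
\item $p\le\rho(\eig)-\eps$;
\item $\mu(\eig)\le(\log n)^{-3/2-\eps}$;
\item $\sqrt{np}+\log^2n\le c\,\mar(\Gamma,\lambda)$.
\end{enumerate}
Then \eqref{P} with $\gamma=\lambda$ succeeds with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Take $X$ from Proposition~\ref{cross} and take $Y=\Xi$. By that proposition and Lemma~\ref{entries}, with probability at least $1-1/n$,
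\[
\|X\|+\|Y\|\le C(\sqrt{np}+\log^2n)<\mar(\Gamma,\lambda),
\]
provided that $c$ is small. Choose $W,\ell,u$ as in the definition of the margin, with $g>\|X\|+\|Y\|$. On $\eig\oplus\R^N$, the matrix \eqref{block} differs from $W|_\eig\oplus0$ by less than $g$ in norm. The latter matrix has spectrum in $[\ell,u]$, so the former has spectrum in $(\ell-g,u+g)$. Lemma~\ref{suf} completes the proof.
\end{proof}

\begin{remark}
Condition 2 cannot be dropped. The complement of a perfect matching, with $\lambda=0$, has $\rho(\eig)=1/2$ and margin of order $k$. But vectors in $\eig$ take opposite values on each matched pair. By Lemma~\ref{nec}(i), the relaxation fails once a vertex of $H$ is adjacent to both members of a pair.
\end{remark}

We turn to the necessity of conditions 1 and 3.

\begin{theorem}\label{converse}
The matrix $B$ is not optimal for \eqref{P} in each of the following cases.
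\begin{enumerate}
\item[(a)] With probability at least $1-k^{-3}$, if $\Gamma$ is regular, $n>k\ge n_0$, $\gamma\ne d$ is an eigenvalue with $\mu(\eig)\le(\log k)^{-3/2-\eps}$, and $p\ge\max_iP_{ii}+\eps$.
\item[(b)] With probability at least $1-1/n$, if $\Gamma$ is any graph with at least one edge, $\gamma\le d/2$ is any real number, $n\ge5k$, and $np\ge C(\Delta(\Gamma,\gamma)^2+\log n)$. Here $C$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\mathbf 1\perp\eig$, the matrix $\tilde P=I-P-J/k$ is an orthogonal projection. Its diagonal entries are at least $1-p+\eps/2$, and its other entries are at most $\mu(\eig)+1/k$ in absolute value. Fix a vertex $v$ of $H$. Its set $S$ of non-neighbors in $\Gamma$ is $(1-p)$-random. By Proposition~\ref{minor}, with $k$ and $\eps/2$ in place of $n$ and $\eps$, the minor $\tilde P_{SS}$ is nonsingular with probability at least $1-k^{-3}$. If $B$ is optimal, Lemma~\ref{nec}(i) gives $x\in\eig$ that equals $1$ outside $S$. Then $\mathbf 1-x$ is nonzero, supported on $S$ and annihilated by $\tilde P$, so $\tilde P_{SS}$ is singular.

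(b) Let $Z=A_H-p(J-I)$. By the Chernoff bound and Lemma~\ref{entries}, with probability at least $1-1/n$ the graph $H$ has at least $\frac38pN^2$ edges and $\|Z\|\le C_1\sqrt{Np}$, where $C_1$ is absolute. Suppose that this holds and that $B$ is optimal. Take $Y$ from Lemma~\ref{nec}(ii), and put $a=\lambda_{\max}(Y)$ and $b=-\lambda_{\min}(Y)$. Both are nonnegative because $\tr Y=0$, and $a\nu_++b\nu_-\le kd$. In particular $\min(a,b)\le\Delta$.

Since $\nu_+\ge\lambda_{\max}(\Ap)-\gamma\ge d/2$, we also have $a\le2k\le N/2$. Therefore
\[
\langle Y,Z\rangle=\langle Y,A_H\rangle-p\,\mathbf 1'Y\mathbf 1\ge\tfrac34pN^2-pNa\ge\tfrac14pN^2.
\]
On the other hand, $\tr Z=0$ gives $\langle Y,Z\rangle=\langle Y+bI,Z\rangle=\langle aI-Y,-Z\rangle$. The matrices $Y+bI$ and $aI-Y$ are positive semidefinite with traces $bN$ and $aN$. Thus $\langle Y,Z\rangle\le\min(a,b)N\|Z\|\le C_1\Delta N\sqrt{Np}$. We conclude that $Np\le16C_1^2\Delta^2$, which contradicts the hypothesis when $C$ is large.
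\end{proof}

For the least eigenvalue we can remove the constant factor between Theorems~\ref{main} and \ref{converse}(b). Recall from \cite{Lov} that the Lov\'asz number of the complement of $H$ is
\[
\vartheta(\overline H)=1+\min\{\lambda_{\max}(Y):Y\text{ is a completion of }H\}.
\]
Near the threshold, $\|X\|$ is of the same order as $\Delta$, so the triangle inequality loses a constant factor. We avoid this loss by using the free entries of $Y$ to cancel the contribution of $X$.

\begin{theorem}\label{sharp}
Let $\Gamma$ be $1$-walk-regular, let $\gamma=\lambda$ be its least eigenvalue, and let $\Delta=d/|\lambda|$.
\begin{enumerate}
\item[(a)] If $\vartheta(\overline H)>\Delta+1$, then \eqref{P} fails.
\item[(b)] Suppose that $n\ge n_0$, that conditions 1 and 2 of Theorem~\ref{main} hold, that $kp+\log^4n\le c\Delta^2$, and that $np\le\Delta^2/\eps$. Then the probability that $\vartheta(\overline H)\le(1-\eps)\Delta$ and \eqref{P} fails is at most $1/n$.
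\end{enumerate}
\end{theorem}

\begin{proof}
Here $\nu_-=0$ and $\nu_+=k|\lambda|$, so (a) follows from Lemma~\ref{nec}(ii).

For (b), take $W$ from \eqref{hoffman} and $X$ from Proposition~\ref{cross}. Let $Y_0$ be a completion of $H$ with $\lambda_{\max}(Y_0)=\vartheta(\overline H)-1$, and define
\[
K=(\rho/\Delta)X'X,\qquad Y=Y_0-K+\diag(K)+\Xi\circ K.
\]
The last three terms cancel on the diagonal and on the edges, so $Y$ is a completion of $H$. We have $W|_{\eig_+}=\Delta I$ and $\eig_-=\{0\}$. By Lemma~\ref{suf}, it suffices to show that
\[
(\Delta I-M)|_{\eig\oplus\R^N}=\begin{pmatrix}(\Delta/\rho)I&-X\\-X'&\Delta I-Y\end{pmatrix}
\]
is positive definite. The Schur complement of its first block is
\begin{equation}\label{schur}
\Delta I-Y-K=\Delta I-Y_0-\diag(K)-\Xi\circ K.
\end{equation}
On the event of Proposition~\ref{cross} we have $\|X\|\le C\Delta$ and $D\le Cc\Delta^2$. Hence
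\[
K_{uu}\le\frac D\Delta,\qquad\sum_vK_{uv}^2\le\frac{\|X\|^2\|x_u\|^2}{\Delta^2}\le CD,\qquad|K_{uv}|\le\frac{C\sqrt{D\log n}}\Delta\quad(u\ne v).
\]
Since $\Xi$ is independent of $X$, Lemma~\ref{entries} applies conditionally on $X$. With probability at least $1-n^{-3}$ it gives $\|\Xi\circ K\|\le C\sqrt D\,(1+\Delta^{-1}\log n)\le C\sqrt D$. The constants $C$ here do not depend on $c\le1$. Thus $\|\diag(K)\|+\|\Xi\circ K\|\le C\sqrt c\,\Delta<\eps\Delta$ for small $c$, and \eqref{schur} is positive definite whenever $\vartheta(\overline H)\le(1-\eps)\Delta$.
\end{proof}

\subsection{Specializations of the Main Results}

\begin{corollary}\label{walk}
Let $\Gamma$ be $1$-walk-regular with $k\ge n_0$, and let $\gamma=\lambda$ have multiplicity $m\ge\eps k$. Suppose that $n\ge5k$, $\mu(\eig)\le(\log n)^{-3/2-\eps}$ and $\Delta=\Delta(\Gamma,\lambda)\ge C\log^2n$. With probability at least $1-1/k$, the relaxation
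\begin{align*}
&\text{succeeds if}\quad p\le m/k-\eps\ \text{ and }\ np\le c\Delta^2,\\
&\text{fails if}\quad p\ge m/k+\eps\ \text{ or }\ np\ge C\Delta^2.
\end{align*}
\end{corollary}

\begin{proof}
Success follows from Theorem~\ref{main} and Proposition~\ref{margin}. Since $\|\Ap-\lambda I\|_*\ge k|\lambda|$, we have $|\lambda|\le d/\Delta\le d/2$. Both parts of Theorem~\ref{converse} therefore apply.
\end{proof}

A strongly regular graph is \emph{primitive} if it and its complement are connected. For such graphs the hypotheses on $\mu(\eig)$ and $\Delta$ hold automatically.

\begin{corollary}\label{srg}
Let $\Gamma$ be a primitive strongly regular graph of degree $d$ on $k\ge n_0$ vertices. Let $\gamma=\lambda$ have multiplicity $m\ge\eps k$, and let $5k\le n\le\exp(k^{1/9})$. Then the conclusion of Corollary~\ref{walk} holds with $d/|\lambda|$ in place of $\Delta$.
\end{corollary}

\begin{proof}
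Both $\Gamma$ and its complement have diameter two, so both have degree at least $\sqrt{k-1}$. The matrix $P$ is constant on the edges and constant on the non-edges, and its rows have norm at most one. Hence $\mu(\eig)\le(k-1)^{-1/4}/\eps\le(\log n)^{-2}$.

Apart from the simple eigenvalue $d$, the graph has one positive and one negative eigenvalue. These are either integers or equal to $(-1\pm\sqrt k)/2$ \cite{BVM}, so $|\lambda|\ge1$. The nuclear norm of $\Ap-\lambda I$ is $k|\lambda|$ if $\lambda<0$, and $k\lambda+2(d-\lambda)$ if $\lambda>0$. Thus $d/(3|\lambda|)\le\Delta\le d/|\lambda|$. Finally, $m\lambda^2\le\tr\Ap^2=kd$ gives $d/|\lambda|\ge\sqrt{\eps d}\ge\sqrt\eps\,(k-1)^{1/4}$. For large $k$ this exceeds any given multiple of $\log^2n\le k^{2/9}$.
\end{proof}

The largest eigenspace of such a graph has $m\ge(k-1)/2$, so Corollary~\ref{srg} covers every large primitive strongly regular graph. Table~\ref{tab} compares it with \eqref{old}, using the standard spectra \cite{BVM}. The restrictions on $p$ in the third column come from $\kr(\eig)\le d$, applied to $\Gamma$ or to its complement.

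\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Planted graph & $\lambda$ & Required by \eqref{old} & $\lim m/k$ & Threshold for $np$\\
\hline\hline
Triangular graph & $-2$ & $p\lesssim k^{-1/2}$, $Np\lesssim k$ & $1$ & $k$\\
Kneser graph of pairs & $1$ & $p\lesssim k^{-1/2}$, $Np\lesssim k$ & $1$ & $k^2$\\
Paley graph & $(-1\pm\sqrt k)/2$ & $Np<1/36$ & $1/2$ & $k$\\
Complement of $GQ(q,q)$ & $-q$ & never satisfied & $1/2$ & $k^{4/3}$\\
Complement of $GQ(q,q^2)$ & $-q$ & $p\lesssim k^{-1/4}$, $Np\lesssim k$ & $1$ & $k^{3/2}$\\
\hline
\end{tabular}
\caption{The guarantee of \cite{CC} and the two thresholds of Corollary~\ref{srg}, for the largest eigenspace. The last column holds up to constant factors. $GQ(s,t)$ is the collinearity graph of a generalized quadrangle of order $(s,t)$.}\label{tab}
\end{table}

Potechin and Xu \cite{PX} proved that the Lov\'asz number of a random graph on $N$ vertices with density $1/2$ is $(1+o(1))\sqrt N$ with probability tending to one. This makes the threshold in Theorem~\ref{sharp} explicit.

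\begin{corollary}\label{half}
Let $p=1/2$, and consider a sequence of $1$-walk-regular graphs with $k\to\infty$. Suppose that the least eigenvalue $\gamma=\lambda$ has multiplicity at least $(1/2+\eps)k$, that $\mu(\eig)\le(\log k)^{-2}$, and that $k=o(d^2/\lambda^2)$. With probability tending to one, \eqref{P} succeeds if $n\le(1-\eps)d^2/\lambda^2$ and fails if $n\ge(1+\eps)d^2/\lambda^2$.
\end{corollary}

\begin{proof}
In the first case $n\le k^2$, because $\lambda\le-1$. So the hypotheses of Theorem~\ref{sharp}(b) eventually hold with $\eps/3$ in place of $\eps$. By \cite{PX} and the monotonicity of $\vartheta$ under adding vertices, $\vartheta(\overline H)\le(1+o(1))\sqrt{1-\eps}\,\Delta\le(1-\eps/3)\Delta$ with probability tending to one. In the second case $N\ge(1+\eps-o(1))\Delta^2$. Hence $\vartheta(\overline H)>\Delta+1$ with probability tending to one, and Theorem~\ref{sharp}(a) applies.
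\end{proof}

For example, the complement of $GQ(q,q^2)$ has $k=(q+1)(q^3+1)$, $d=q^4$ and $\lambda=-q$, with multiplicity $q^2(q^2+1)$. At $p=1/2$ its threshold is $n=(1+o(1))q^6$, whereas \eqref{old} gives no guarantee at this density.

\section{Discussion}\label{sec:disc}

For $1$-walk-regular graphs with a large incoherent eigenspace, the performance of the Schur-Horn relaxation is governed by the spectrum alone, through the multiplicity of $\lambda$ and the nuclear norm of $\Ap-\lambda I$. Three questions remain open.

\paragraph{Irregular graphs} Theorems~\ref{main} and \ref{converse}(b) need no regularity, but in general we do not know that the margin is comparable to $\Delta$. It would be useful to identify the invariant that determines the threshold when the two differ.

\paragraph{Interior eigenvalues} If $\nu_+$ and $\nu_-$ are both positive, Lemma~\ref{nec}(ii) involves a two-sided analog of the Lov\'asz number. We do not know when this necessary condition is asymptotically sufficient, since the cancellation in Theorem~\ref{sharp} controls only one end of the spectrum.

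\paragraph{Small eigenspaces} Our constants deteriorate as $\dim(\eig)/k\to0$. A version of Theorem~\ref{main} with explicit dependence on this ratio, valid for $p\le(1-\eps)\rho(\eig)$, would extend the analysis to graphs with many distinct eigenvalues.

\end{document}
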